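# LOWER BOUNDS FOR THE RESIDUAL OF SUBGRADIENT METHODS IN QUASICONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Consideramos problemas de equilíbrio pseudomonótonos com solução $x^*$, em uma bola de raio $R$ de $\mathbb R^n$, com bifunção essencialmente quase-convexa e $L$-Lipschitz no segundo argumento. Para $n\ge4$, $LR/\varepsilon\ge300$ e $p\le1/8$, determinamos, a menos de constantes, quantas consultas a um oráculo exato são necessárias para obter $f(x,x^*)\ge-\varepsilon$ com probabilidade $1-p$.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Complexidade de Oráculo, Cota Inferior.

**ABSTRACT**

We consider pseudomonotone equilibrium problems with a solution $x^*$, posed inside a ball of radius $R$ in $\mathbb R^n$, whose bifunction is essentially quasiconvex and $L$-Lipschitz in its second argument. Let $n\ge4$, $\kappa=LR/\varepsilon\ge300$ and $0\le p\le1/8$. We prove that finding $x$ with $f(x,x^*)\ge-\varepsilon$, with probability $1-p$, takes
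$$\Theta\Big(n\ln\Big(1+\frac{\kappa^2}{n(p+1/n)^2}\Big)\Big)$$
calls to an exact value and subgradient oracle. For $p>0$ and large $n$ this is $\Theta(\kappa^2/p^2)$, so a random iterate of the projected subgradient method is optimal in both accuracy and confidence. If the bifunction is also $L$-Lipschitz in its first argument, the dimension-free complexity is $\Theta(\kappa^4)$ for deterministic methods and $\Theta(\kappa^2)$ for fixed $p>0$.

**KEYWORDS.** Equilibrium Problem, Oracle Complexity, Lower Bound, Projected Subgradient Method.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:C\times\mathbb R^n\to\mathbb R$ vanish on the diagonal. The associated *equilibrium problem* reads
$$(EP)\qquad\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C.$$

Cruz Neto, Santos, Scheimberg and Souza proved that a Projected Subgradient Method (PSM) converges when $f(x,\cdot)$ is Lipschitz and essentially quasiconvex, under assumptions A1–A4 below. See Santos and Scheimberg (2011) for convex $f(x,\cdot)$, and Yen and Muu (2020) for star subgradients. The key step, Theorem 3 of Cruz Neto et al, says that the *residual*
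$$r(x)=-f(x,x^*)$$
tends to zero along a subsequence. Its proof shows that the residual is small on average, but does not say at which iterates. In optimization, where $f(x,y)=\varphi(y)-\varphi(x)$, one keeps the iterate of least value. We ask what it costs to single out a good point for (EP), by any method.

Put $\kappa=LR/\varepsilon$, where $L$ is the Lipschitz constant of $f(x,\cdot)$ and $R$ bounds $C$. The best earlier lower bounds that we know for this task come from convex minimization: order $\kappa^2$ in high dimension and $n\ln\kappa$ at high accuracy. See Nemirovski and Yudin (1983) and Braun et al (2017). Deterministic methods attain these bounds, so the failure probability $p$ plays no role there. Gollapudi et al (2021) bound cumulative linearized residuals of cutting-plane methods, which again does not identify a good point. Kornowski (2026) separates deterministic from randomized methods for a different task, nonconvex stationarity.

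We prove the following for $n\ge4$, $\kappa\ge300$ and $p\le1/8$.

* Theorem 1 gives the complexity, up to absolute constants, jointly in $n$, $\kappa$ and $p$. In high dimension it is $\kappa^2/p^2$, although the oracle has no noise. Deterministic methods need order $n\ln(n\kappa)$ calls, so none has a dimension-free rate. The hard problems are variational inequalities for gradients of $C^\infty$ convex functions.
* Those problems have no common modulus of continuity in $x$, which A4 permits. Theorem 2 treats jointly Lipschitz bifunctions. In high dimension, order $\kappa^2\min\{1/p,\kappa^2\}$ calls are still necessary. This is sharp for fixed $p>0$ and for $p\le\kappa^{-2}$. We do not determine the order in between.

Section 2 fixes the model and collects the tools. Sections 3 and 4 prove the two theorems.

## 2. Preliminaries

**Definition 1** *A quasiconvex function $\phi:\mathbb R^n\to\mathbb R$ is essentially quasiconvex if all its local minimizers are global. Its Gutiérrez subdifferential is*
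$$\partial^G\phi(y)=\{\eta:\ \phi(z)\le\phi(y)\Rightarrow\langle\eta,z-y\rangle\le\phi(z)-\phi(y)\}.$$

If such a $\phi$ is $L$-Lipschitz, then $\partial^G\phi(y)$ contains a vector of norm at most $L$; see Plastria (1985) and Xu et al (1999). We write $B(x,\rho)$ for closed balls and $\Pi_C$ for the projection onto $C$.

**Definition 2** *The class $\mathcal F_n$ consists of the problems with $C\subset B(0,R)\subset\mathbb R^n$ in which every $f(x,\cdot)$ is essentially quasiconvex and $L$-Lipschitz, and which satisfy:*

*A1. the solution set $S^*$ is nonempty;*

*A2. for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;*

*A3. if $x^*\in S^*$, $x\in C$ and $f(x,x^*)=f(x^*,x)=0$, then $x\in S^*$;*

*A4. $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.*

A bifunction on all of $\mathbb R^n\times\mathbb R^n$ is obtained by taking $f(\Pi_Cx,y)$. By A2 and A3, the residual is nonnegative on $C$ and vanishes exactly on $S^*$.

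**Definition 3** *A query at $(x,y)\in C\times\mathbb R^n$ returns $f(x,y)$ and a vector in $\partial^Gf(x,\cdot)(y)\cap B(0,L)$, whose selection is part of the problem. A method knows $C$, $L$ and $R$, makes adaptive, possibly random queries, and outputs $\hat x\in C$. It is an $(\varepsilon,p)$-method for a class if*
$$\mathbb P[f(\hat x,x^*)<-\varepsilon]\le p$$
*for every problem in the class and every $x^*\in S^*$. We denote by $N_n(\varepsilon,p)$ the least worst-case number of queries of such a method for $\mathcal F_n$.*

Methods are measurable and defined on every history of answers, and only queries are counted. Our hard problems have a unique solution, so the quantifier over $x^*$ does not affect the lower bounds. By rescaling, the complexity depends on $L,R,\varepsilon$ only through $\kappa$. **Throughout, $\kappa\ge300$ and $0\le p\le1/8$**, with $1/0=\infty$.

If $\eta$ is returned at $(x,x)$, then A2 and Definition 1 give
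$$0\le r(x)\le\langle\eta,x-x^*\rangle.\tag{1}$$

We need two known inequalities.

**Proposition 1** *(i) For a log-concave probability density on $\mathbb R^n$, every closed half-space containing the centroid has probability at least $1/e$.*

*(ii) For a centered Gaussian vector $Z$, vectors $g_k$ and numbers $a_k\ge0$,*
$$\mathbb P\big[|\langle g_k,Z\rangle|\le a_k,\ k=1,\dots,N\big]\ge\prod_{k=1}^N\mathbb P\big[|\langle g_k,Z\rangle|\le a_k\big].$$

**Proof:** See Lovász and Vempala (2007) for (i) and Šidák (1967) for (ii). ■

The next lemma is a form of the string guessing argument of Braun et al (2017).

**Lemma 1** *Take $T$ independent uniform signs. A procedure repeatedly chooses a hidden sign, guesses it and reveals it, using only the signs revealed earlier. If it finishes after at most $T/2$ wrong guesses, then with probability at least $1/2$ it finishes without running out of signs.*

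**Proof:** Continue guessing until all signs are revealed. Given the past, each guess is wrong with probability $1/2$. The number of wrong guesses is therefore binomial, and is at least $T/2$ with probability at least $1/2$. ■

## 3. The Algorithms and Their Complexity Analysis

### 3.1. Two Methods

Let $D\subset C$ be closed and convex, and let $x^0\in D$. Consider
$$x^{k+1}=\Pi_D\Big[x^k-\frac{\rho}{L\sqrt N}\,\eta^k\Big],\tag{2}$$
where $\eta^k$ is returned at $(x^k,x^k)$. These are the first $N$ steps of PSM on $D$, with parameters $\gamma=L$ and $\beta_k=\rho/\sqrt N$.

**Lemma 2** *For every $u\in D\cap B(x^0,\rho)$ we have $\sum_{k<N}\langle\eta^k,x^k-u\rangle\le L\rho\sqrt N$. In particular, if $D=C$, $x^0=\Pi_C0$ and $\rho=R$, then at most $\kappa\sqrt N$ of the iterates $x^0,\dots,x^{N-1}$ have residual above $\varepsilon$.*

**Proof:** Sum the inequalities
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\frac{2\rho}{L\sqrt N}\langle\eta^k,x^k-u\rangle+\frac{\rho^2}N.$$
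For the second claim, use (1) and $\|\Pi_C0-x^*\|\le R$. ■

Thus, for $p>0$, a uniformly chosen iterate gives an $(\varepsilon,p)$-method with $\lceil\kappa^2/p^2\rceil$ queries.

To cover all dimensions we use a Gaussian center of gravity method with an accuracy certificate, in the sense of Nemirovski et al (2010). The treatment of the constraint in Step 1 follows Cutkosky and Orabona (2018). Set
$$\zeta=\varepsilon\max\Big\{p,\frac1{n+2}\Big\},\quad s=\frac{\zeta}{6L},\quad\lambda=\frac{R^2}{ns^2},\quad N=\lceil4n\ln(1+\lambda)\rceil,$$
and let $\mu$ be the centered Gaussian measure with covariance $(1+\lambda)s^2I$.

**Step 0:** Put $P_0=\mathbb R^n$.

**Step 1:** For $k=1,\dots,N$, let $c^k$ be the $\mu$-centroid of $P_{k-1}$ and let $x^k=\Pi_Cc^k$. Obtain $\eta^k$ at $(x^k,x^k)$ and put
$$g^k=\eta^k+L\frac{c^k-x^k}{\|c^k-x^k\|},\qquad\ell_k(y)=\langle g^k,c^k-y\rangle,\qquad P_k=P_{k-1}\cap\{\ell_k\ge0\},$$
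omitting the fraction if $c^k=x^k$. If $g^k=0$, output $x^k$ and stop.

**Step 2:** Find a probability vector $q$, with at most $n+2$ nonzero entries, such that $\sum_kq_k\ell_k\le\zeta$ on $B(0,R)$. If $p>1/(n+2)$, output $x^k$ with probability $q_k$. Otherwise output an $x^k$ with largest $q_k$.

**Proposition 2** *This is a well defined $(\varepsilon,p)$-method for $\mathcal F_n$.*

**Proof:** Since $\|\eta^k\|\le L$ and $\langle c^k-x^k,x^k-x^*\rangle\ge0$, we have
$$\ell_k(x^*)\ge\langle\eta^k,x^k-x^*\rangle\ge r(x^k)\ge0.\tag{3}$$
Hence a stop in Step 1 gives residual zero. Suppose there is no stop. By Proposition 1(i), every $P_k$ has positive measure and $\mu(P_N)\le(1-1/e)^N$.

Assume that some $y\in B(0,R)$ satisfies $\ell_k(y)\ge\zeta$ for all $k$. As $\|g^k\|\le2L$, the set $P_N$ contains every $z$ with $|\langle g^k,z-y\rangle|\le3s\|g^k\|$ for all $k$. Let $\nu$ be Gaussian with mean $y$ and covariance $s^2I$. Proposition 1(ii) gives $\nu(P_N)\ge0.99^N$. Also,
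$$\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu=\Big(\frac{(1+\lambda)^2}{1+2\lambda}\Big)^{n/2}\exp\frac{\|y\|^2}{(1+2\lambda)s^2}\le(1+\lambda)^{3n/2},$$
where we used $\lambda/(1+\lambda)\le\ln(1+\lambda)$. The Cauchy–Schwarz inequality yields
$$0.99^{2N}\le(1-1/e)^N(1+\lambda)^{3n/2}.$$
So $0.43N\le1.5\,n\ln(1+\lambda)$, contrary to the choice of $N$.

Therefore $\max_{B(0,R)}\min_k\ell_k<\zeta$, and the minimax theorem provides $q$. Carathéodory's theorem, in the $(n+1)$-dimensional space of affine functions, reduces its support to at most $n+2$ entries.

By (3), $\sum_kq_kr(x^k)\le\zeta$, and all terms are nonnegative. The first output rule is then correct by Markov's inequality. The second gives residual at most $(n+2)\zeta=\varepsilon$. ■

### 3.2. The Lower Bound

The construction uses $K$ candidate solutions at the vertices of a simplex. Almost every point has a large residual for one of them. Learning which candidate is the solution requires minimizing a convex function to accuracy of order $\varepsilon/K$.

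Normalize $L=R=2$, so that $\varepsilon=4/\kappa$, and take $C=B(0,2)$. Fix an integer $K$ with $2\le K\le n/2$, and put
$$\delta=\frac{16\varepsilon}K,\qquad d=\min\{\lfloor n/2\rfloor,\lfloor\delta^{-2}\rfloor\}\ge2,\qquad M=1+\Big\lfloor\log_{16}\frac1{\delta\sqrt d}\Big\rfloor\ge1.\tag{4}$$
Write $x=(u,v,w)\in\mathbb R^K\times\mathbb R^d\times\mathbb R^{n-K-d}$. Draw independently and uniformly:

* an index $J\in\{1,\dots,K\}$;
* signs $\sigma_{i,l}$, for $1\le i\le d$ and $0\le l<M$;
* offsets $a_j\in[0,1/(4K)]$ for $j\le K$, and $b_i\in[1/2,2/3]$ for $i\le d$.

Let $c_{i,l}=\sum_{0\le t<l}4^{-t}\sigma_{i,t}$, and let $\bar u$ be the mean of the entries of $u$. Define
$$h_{i,l}(v)=\frac{4^{-l}}{\sqrt d}\Big(b_i4^{-l}-\sigma_{i,l}(\sqrt d\,v_i-c_{i,l})\Big),\qquad\psi(v)=\max_{i,l}h_{i,l}(v),$$
$$g(u)=\max_{j\le K}(a_j+\bar u-u_j)\ge0,\qquad\varphi_0(x)=\psi(v)+3\varepsilon g(u).$$
The function $\psi$ is of Nemirovski–Yudin type, and the random offsets break ties as in Braun et al (2017). Finally, put
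$$v_i^*=\frac{c_{i,M}}{\sqrt d},\qquad x^*=(e_J,v^*,0),\qquad Q(x)=\frac\delta4+\frac\delta{128}\|x-x^*\|^2.$$
For $0<\tau<\delta/256$, let $\varphi_\tau$ be the convolution of $\max\{\varphi_0,Q\}$ with a smooth radial probability density supported in $B(0,\tau)$. The hard problem is
$$f_\tau(x,y)=\langle\nabla\varphi_\tau(x),y-x\rangle.\tag{5}$$
Its oracle returns $\nabla\varphi_\tau(x)$, and so discloses the entire function $f_\tau(x,\cdot)$.

**Lemma 3** *Problem (5) belongs to $\mathcal F_n$, and $x^*$ is its only solution.*

**Proof:** We have $\|v^*\|\le4/3$, so $\|x^*\|\le5/3$. Both $\varphi_0$ and $Q$ are convex and $2$-Lipschitz on $B(0,3)$. Hence $\|\nabla\varphi_\tau\|\le2$ on $C$.

Since $\sigma_{i,l}(c_{i,M}-c_{i,l})\ge\frac23\,4^{-l}$, we have $\psi(v^*)\le0$. Also $g(e_J)\le5/(4K)$, so $\varphi_0(x^*)\le15\delta/64$. It follows that $\varphi_0\le Q$ on $B(x^*,\delta/128)$, and so $\nabla\varphi_\tau=\nabla Q$ near $x^*$. Thus $x^*$ is the only minimizer of the convex function $\varphi_\tau$, and the only solution of (5).

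A2 and A4 hold because $\nabla\varphi_\tau$ is monotone and continuous. If $f_\tau(x,x^*)=0$, convexity gives $\varphi_\tau(x)\le\varphi_\tau(x^*)$, which proves A3. ■

**Proposition 3** *If a method makes at most $N$ queries and $N+1\le dM/2$, then on some problem (5) it has $r(\hat x)>\varepsilon$ with probability at least $1/(3K)$.*

**Proof:** Fix the random seed of the method. Define the *ideal run* by replacing $\nabla\varphi_\tau(x)$, in each answer, by the gradient of the first active affine piece of $\varphi_0$ at $x$, in some fixed order. This run does not depend on $J$. Its *visited points* are the first arguments of its queries and its output.

*Ties do not occur.* The gradients used in an ideal run lie in a finite set independent of $(a,b,\sigma,J)$. So the visited points lie in a finite set $X$ depending only on the seed. For almost every $(a,b)$, the following holds at all points of $X$ and for all $\sigma$: the numbers $h_{i,l}(v)$ are pairwise distinct, and so are the $K$ terms defining $g(u)$. Fix such $(a,b)$. Then $\varphi_0$ is affine near every point of $X$.

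*Each visited point costs one wrong guess.* Put
$$H_{i,l}(v)=\frac{4^{-l}}{\sqrt d}\Big(b_i4^{-l}+|\sqrt d\,v_i-c_{i,l}|\Big).$$
This number depends only on the signs $\sigma_{i,t}$ with $t<l$. We have $H_{i,l}\ge h_{i,l}$, and (4) gives $H_{i,l}\ge\delta/2$. For $l'>l$, the bound $|c_{i,l'}-c_{i,l}|\le\frac43\,4^{-l}$ gives
$$h_{i,l'}(v)\le\frac{4^{-l}}{\sqrt d}\Big(\frac38\,4^{-l}+\frac14|\sqrt d\,v_i-c_{i,l}|\Big)<H_{i,l}(v).\tag{6}$$

At each visited point, reveal signs as follows. For each $i$ that still has hidden signs, let $l(i)$ be its first hidden level. Choose $i$ maximizing $H_{i,l(i)}(v)$, and guess that $\sigma_{i,l(i)}$ is the sign of $\sqrt d\,v_i-c_{i,l(i)}$, with $\operatorname{sgn}0=1$. Reveal it, and repeat until a guess is wrong.

At the wrong guess, $h_{i,l(i)}(v)=H_{i,l(i)}(v)\ge\delta/2$. By (6), the choice of $i$ and the absence of ties, this piece exceeds every piece whose sign is still hidden. Hence the revealed signs determine $\nabla\varphi_0(x)$, and the run can continue using only them.

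By Lemma 1, with probability at least $1/2$ every visited point satisfies $\psi(v)\ge\delta/2$. Since $J$ is independent of the ideal run, with probability at least $1/(2K)$ it is also true that $J$ is the active index of $g$ at the output $\hat x=(\hat u,\hat v,\hat w)$. Call this joint event $E$.

*The method fails on $E$.* We have $Q\le3\delta/8$ on $C$, whereas $\varphi_0\ge\delta/2$ at the visited points. So $\max\{\varphi_0,Q\}$ equals $\varphi_0$, and is affine, near each of them. For all small $\tau$, the actual run on (5) therefore coincides with the ideal run, and
$$r(\hat x)=\langle\nabla\psi(\hat v),\hat v-v^*\rangle+3\varepsilon\langle\nabla g(\hat u),\hat u-e_J\rangle.$$
The first term is at least $\psi(\hat v)-\psi(v^*)>0$. For the second,
$$\langle\nabla g(\hat u),\hat u-e_J\rangle=g(\hat u)-a_J+1-\frac1K\ge1-\frac5{4K}\ge\frac38.$$
Thus $r(\hat x)>\varepsilon$.

Now average over the seed and all parameters, and apply Fatou's lemma along a sequence $\tau\to0$. For some $\tau$ the failure probability exceeds $1/(3K)$. It then does so for some fixed choice of the parameters. ■

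The first consequence is that no method improves the count of bad iterates in Lemma 2 by more than a constant factor.

**Corollary 1** *Let $N\ge\kappa^2$ and $n\ge8N$. For every method making $N$ queries $(x^k,y^k)$, there is a problem (5) on which the expected number of indices with $r(x^k)>\varepsilon$ is at least $\kappa\sqrt N/400$.*

**Proof:** Take $K=\lceil128\sqrt N/\kappa\rceil\le129\sqrt N/\kappa$. Then $2\le K\le n/2$. Since $\delta=64/(\kappa K)$, we have $d\ge4N$. Apply Proposition 3 to the method that outputs a uniformly chosen $x^k$. ■

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge4$, $\kappa\ge300$ and $0\le p\le1/8$,*
$$c_1\mathcal H\le N_n(\varepsilon,p)\le c_2\mathcal H,\qquad\text{where }\ \mathcal H=n\ln\Big(1+\frac{\kappa^2}{n(p+1/n)^2}\Big).$$
*In particular, $N_n(\varepsilon,p)=\Theta(\kappa^2/p^2)$ if $p>0$ and $n\ge\kappa^2/p^2$. The deterministic complexity is $\Theta(n\ln(n\kappa))$.*

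**Proof:** We use $\ln(1+\alpha t)\le\alpha\ln(1+t)$ for $\alpha\ge1$ and $t\ge0$. The upper bound follows from Proposition 2, because $\max\{p,1/(n+2)\}\ge(p+1/n)/3$ and $\mathcal H\ge\ln2$. For $p=0$ that method is deterministic.

For the lower bound, take $K=\min\{\lfloor n/2\rfloor,\lfloor1/(4p)\rfloor\}\ge2$, so that $1/(3K)>p$. Proposition 3 forces $N+1>dM/2\ge1$, and hence $N>dM/4$. We claim that
$$dM\ge\frac n{18}\ln\Big(1+\frac1{n\delta^2}\Big).$$
If $d=\lfloor\delta^{-2}\rfloor$, this follows from $d\ge\delta^{-2}/2$. Otherwise $d\ge n/3$, and (4) gives $256^M>1/(n\delta^2)$, so the logarithm is at most $6M$.

Finally, $\delta=64/(\kappa K)\le512(p+1/n)/\kappa$, which gives the result. ■

**Remark 1** Since the oracle for (5) discloses all of $f_\tau(x,\cdot)$, the lower bound also covers methods that solve extragradient subproblems exactly. It concerns the residual only: on (5), averaging the iterates makes the different criterion $\max_{y\in C}f(y,x)$ at most $\varepsilon$ after $O(\kappa^2)$ queries.

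## 4. Jointly Lipschitz Bifunctions

The proofs of Cruz Neto et al need Lipschitz continuity only in the second argument, but their hypothesis can also be read as a joint one. Let $\mathcal F^{\rm Lip}$ consist of the problems in $\bigcup_n\mathcal F_n$ that satisfy
$$|f(x,y)-f(x',y)|\le L\|x-x'\|\qquad(x,x'\in C,\ y\in\mathbb R^n).$$

### 4.1. A Deterministic Method

The following method adapts the combined relaxation scheme of Konnov (1993, 2000), in which a local search supplies a hyperplane onto which to project.

**Proposition 4** *There is a deterministic $(\varepsilon,0)$-method for $\mathcal F^{\rm Lip}$ that uses $O(\kappa^4)$ queries.*

**Proof:** Let $\rho=\varepsilon/(2L)$ and $T=\lceil64\kappa^2\rceil$, and start from $x=\Pi_C0$. In each round, perform $T$ steps of (2) from $x$ on $D=C\cap B(x,\rho)$, obtaining points $z^t$ and vectors $\eta^t$. Put
$$\ell(y)=\frac1T\sum_{t<T}\langle\eta^t,z^t-y\rangle.$$
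By Lemma 2, $\ell\le\rho\varepsilon/(8R)$ on $D$. By (1), $\ell(x^*)\ge0$.

If $\max_C\ell\le\varepsilon/2$, output $x$. In this case some $z^t$ has residual at most $\varepsilon/2$, so $r(x)\le\varepsilon/2+L\rho=\varepsilon$.

Otherwise take $y\in C$ with $\ell(y)>\varepsilon/2$, and replace $x$ by its projection $x^+$ onto $C\cap\{\ell\ge0\}$. If $\|x^+-x\|\le\rho/2$, then $x^++\frac\rho{4R}(y-x^+)$ lies in $D$ and violates the bound on $\ell$. So $\|x^+-x\|>\rho/2$, and the squared distance to $x^*$ decreases by at least $\rho^2/4$. There are therefore at most $16\kappa^2+1$ rounds. ■

### 4.2. The Lower Bound

Normalize $L=10$ and $R=3$, so that $\varepsilon=30/\kappa\le1/10$. Put
$$d=\lfloor1/(25\varepsilon^2)\rfloor\ge4,\qquad m=\min\{d,\lfloor1/(4p)\rfloor\}\ge2.$$
We hide $m$ strings of $d$ signs. The feasible set is designed so that one linear function of bounded norm certifies a whole string. This keeps the bifunction Lipschitz in $x$.

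Choose unit vectors $c_\sigma\in\mathbb R^{12d}$, indexed by $\sigma\in\{\pm1\}^d$, with pairwise inner products at most $1/2$. They exist: for normalized random sign vectors, Hoeffding's inequality bounds the probability of a violation by $4^de^{-3d/2}<1$. Let $\mathcal K$ be the convex cone generated by the vectors $P_\sigma=(\sigma/\sqrt d,c_\sigma,1)$, and let
$$C=\mathcal K^m\cap B(0,3)\subset\mathbb R^{m(13d+1)}.$$
Write the $j$-th block of $x$ as $(u_j,v_j,w_j)\in\mathbb R^d\times\mathbb R^{12d}\times\mathbb R$.

Draw strings $\sigma^1,\dots,\sigma^m$ and an index $J\le m$ independently and uniformly. The set $C$ does not depend on them. The linear function $\Lambda_j(x)=4\langle c_{\sigma^j},v_j\rangle-3w_j$ has norm $5$, and
$$\Lambda_j(x)\le\sqrt d\,\sigma^j_iu_{j,i}\qquad(x\in C,\ i\le d).\tag{7}$$
Indeed, both sides equal $1$ on the generator $P_{\sigma^j}$. On the other generators the left side is at most $-1$ and the right side is at least $-1$.

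Let $x^*$ have block $P_{\sigma^J}$ in position $J$, and block $5\varepsilon P_{\sigma^j}$ in each position $j\ne J$. Then $\|x^*\|^2\le3(1+25m\varepsilon^2)\le6$, so $x^*\in C$.

List convex $5$-Lipschitz functions $h_1,\dots,h_T$ in consecutive groups. For $j\le m$, group $j$ consists of the *sign pieces*
$$\varepsilon/\sqrt d-\sigma^j_iu_{j,i}\qquad(i=1,\dots,d),$$
followed by the *check piece* $4\varepsilon-\Lambda_j$. Group $m+1$ consists of $h_T(x)=\|x-x^*\|$ alone. At $x^*$ all pieces are nonpositive. The check pieces, and the sign pieces of group $J$, are at most $-\varepsilon$ there.

Set $\chi(s)=s/(1+|s|)$, $\theta=\chi(\varepsilon/\sqrt d)$, $\phi_t=\theta^t\chi(h_t)$ and $\varphi=\max_t\phi_t$. Then $\varphi\ge0$, with equality exactly at $x^*$. Moreover,
$$h_t(y)\ge\varepsilon/\sqrt d\quad\Longrightarrow\quad\phi_t(y)>\phi_{t'}(y)\ \text{ for all }t'>t.\tag{8}$$

Write $[s]=\min\{\varepsilon,\max\{0,s\}\}$. Put $E_1=0$ and $E_j(x)=\max_{l<j}[3\varepsilon-\Lambda_l(x)]$ for $2\le j\le m+1$. For $t$ in group $j$, define
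$$D_t(x)=\begin{cases}\max\{E_j(x),[\Lambda_j(x)-\varepsilon]\}&\text{for a sign piece,}\\E_j(x)&\text{otherwise,}\end{cases}$$
$$\psi_t(x,y)=\max\big\{D_t(x),\ \min\{E_{m+1}(x),-h_t(y)\}\big\}\in[0,\varepsilon].$$
The hard problem is
$$f(x,y)=\max_t\{\phi_t(y)-\psi_t(x,y)\}-\varphi(x).\tag{9}$$
Its oracle returns $2\nabla h_t(y)$ for the least maximizing $t$, with the convention $\nabla h_T(x^*)=0$.

**Lemma 4** *Problem (9) belongs to $\mathcal F^{\rm Lip}$, its oracle is admissible, and $x^*$ is its only solution.*

**Proof:** For fixed $x$, the $t$-th term in (9) is $G_t(h_t(y))$, where $G_t$ is strictly increasing and $2$-Lipschitz. So $f(x,\cdot)$ is quasiconvex and $10$-Lipschitz. Since $\psi_t(\cdot,y)$ and $\varphi$ are $5$-Lipschitz, $f(\cdot,y)$ is $10$-Lipschitz too.

If $f(x,z)<f(x,y)$, then $h_t(z)<h_t(y)$ for every $t$ active at $y$. By convexity of $h_t$, every short step from $y$ towards $z$ decreases all active terms, and hence $f(x,\cdot)$. This proves essential quasiconvexity. Similarly, if $f(x,z)\le f(x,y)$ and $t$ is active at $y$, then $h_t(z)\le h_t(y)$, and
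$$f(x,z)-f(x,y)\ge2\big(h_t(z)-h_t(y)\big)\ge\langle2\nabla h_t(y),z-y\rangle.$$
So the oracle is admissible.

Since $\psi_t\ge0$,
$$f(x,y)\le\varphi(y)-\varphi(x).\tag{10}$$
Let $x\in C$, and let $t$, in group $j$, attain $\varphi(x)$. Then $h_t(x)\ge0$. If $E_j(x)>0$, an earlier check piece exceeds $\varepsilon$, contrary to (8). If $t$ is a sign piece and $\Lambda_j(x)>\varepsilon$, then (7) gives $h_t(x)<0$, which is also impossible. Hence $\psi_t(x,x)=0$, and $f(x,x)=0$.

By (10), $f(x,y)+f(y,x)\le0$, which gives A2. Since $E_{m+1}(x^*)=0$, we have $f(x^*,y)\ge\phi_T(y)\ge0$, which gives A1. For $x\ne x^*$, (10) gives $f(x,x^*)<0$. This proves uniqueness and A3. ■

**Lemma 5** *Let $x\in C$. If $J$ is the first index $j$ with $\Lambda_j(x)\le2\varepsilon$, then $r(x)>\varepsilon$.*

**Proof:** We have $D_t(x)=\varepsilon$ for the sign pieces of groups before $J$ and for all pieces of groups after $J$. In particular, $E_{m+1}(x)=\varepsilon$. Every remaining piece has $h_t(x^*)\le-\varepsilon$. Thus $\psi_t(x,x^*)=\varepsilon$ for all $t$, and $r(x)=\varepsilon+\varphi(x)$. Since $x\ne x^*$, this exceeds $\varepsilon$. ■

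**Theorem 2** *Let $\kappa\ge300$ and $0\le p\le1/8$. Let $N^{\rm Lip}(\varepsilon,p)$ be the least worst-case number of queries of an $(\varepsilon,p)$-method for $\mathcal F^{\rm Lip}$, over all dimensions and feasible sets. There are absolute constants $c_3,c_4>0$ such that*
$$c_3\,\kappa^2\min\{p^{-1},\kappa^2\}\le N^{\rm Lip}(\varepsilon,p)\le c_4\,\kappa^2\min\{p^{-2},\kappa^2\}.$$
*In particular, the complexity is $\Theta(\kappa^4)$ for deterministic methods and $\Theta(\kappa^2)$ for each fixed $p>0$.*

**Proof:** Lemma 2 and Proposition 4 give the upper bound.

For the lower bound, fix the seed of a method and run it on (9). To *test* a point, go through the hidden signs in the order of their pieces. Guess each $\sigma^j_i$ to be the sign of the coordinate $u_{j,i}$ of the point, and stop at the first wrong guess. The corresponding piece is then at least $\varepsilon/\sqrt d$ at the point. If the point lies in $C$, (7) also gives $\Lambda_j\le0$ there.

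For a query $(x,y)$, first test $x$, stopping in group $j_0$. Then test $y$, stopping at piece $t_1$ of a group $j\ge j_0$. We show that the revealed signs determine the answer, whatever $J$ is.

All pieces $h_t$ with $t\le t_1$ are known. By (8), so is $\varphi(x)$. Since $\Lambda_{j_0}(x)\le0$, we have $E_{m+1}(x)=\varepsilon$. The values $D_t(x)$ in groups before $j$ are known, and so is $E_j(x)$. For the sign pieces of group $j$ we have $D_t(x)=E_j(x)$, because either $j=j_0$ and $\Lambda_j(x)\le0$, or $j>j_0$ and $E_j(x)=\varepsilon$. So every term of (9) with $t\le t_1$ is known.

For $t>t_1$, we have $\psi_t(x,y)\ge E_j(x)=\psi_{t_1}(x,y)$, and (8) gives $\phi_t(y)<\phi_{t_1}(y)$. These terms are therefore inactive, and the answer is determined.

Finally, test the output $\hat x$. If $2N+1\le md/2$, Lemma 1 shows that all tests finish with probability at least $1/2$. In that case there is a first index $j$ with $\Lambda_j(\hat x)\le2\varepsilon$. The whole procedure is independent of $J$, so this index equals $J$ with conditional probability $1/m$. By Lemma 5 and averaging over the seed, the method fails on some problem (9) with probability at least $1/(2m)>p$.

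Hence an $(\varepsilon,p)$-method has $2N+1>md/2\ge4$, and so $N>md/6$. Since $d\ge\kappa^2/45000$ and $m\ge\min\{d,1/(8p)\}$, the lower bound follows. ■

## References

**Braun, G., Guzmán, C. and Pokutta, S.** (2017), Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Transactions on Information Theory*, 63, 4709-4724.

**Cruz Neto, J.X., Santos, P.S.M., Scheimberg, S. and Souza, S.S.**, A subgradient projected algorithm for nonconvex equilibrium problems.

**Cutkosky, A. and Orabona, F.** (2018), Black-box reductions for parameter-free online learning in Banach spaces, *Conference on Learning Theory*.

**Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R. and Schneider, J.** (2021), Contextual recommendations and low-regret cutting-plane algorithms, arXiv:2106.04819.

**Konnov, I.V.** (1993), Combined relaxation methods for the search for equilibrium points and solutions of related problems, *Russian Mathematics*, 37(2), 44-51.

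**Konnov, I.V.** (2000), Complexity bounds for a combined relaxation method, *Computational Mathematics and Mathematical Physics*, 40(1), 70-78.

**Kornowski, G.** (2026), The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.

**Lovász, L. and Vempala, S.** (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30, 307-358.

**Nemirovski, A., Onn, S. and Rothblum, U.G.** (2010), Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 35, 52-78.

**Nemirovski, A. and Yudin, D.** (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

**Plastria, F.** (1985), Lower subdifferentiable functions and their minimization by cutting planes, *Journal of Optimization Theory and Applications*, 46, 37-53.

**Santos, P.S.M. and Scheimberg, S.** (2011), An inexact subgradient algorithm for equilibrium problems, *Computational & Applied Mathematics*, 30, 91-107.

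**Šidák, Z.** (1967), Rectangular confidence regions for the means of multivariate normal distributions, *Journal of the American Statistical Association*, 62, 626-633.

**Xu, H., Rubinov, A.M. and Glover, B.M.** (1999), Strict lower subdifferentiability and applications, *Journal of the Australian Mathematical Society, Series B*, 40, 379-391.

**Yen, L.H. and Muu, L.D.** (2020), A subgradient method for equilibrium problems involving quasiconvex bifunction, *Operations Research Letters*, 48, 579-583; arXiv:1911.00181.
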